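# Equality of percolation thresholds of periodic graphs is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study independent percolation on $\mathbf Z^d$-periodic graphs, for any fixed $d\ge2$, and show that no algorithm can decide whether two such graphs have the same critical probability. This holds for both bond and site percolation, and even when one of the two is a suitable fixed graph. At the critical point of that graph, no algorithm can decide whether a given periodic graph has an infinite cluster. The graphs we use are nonplanar and have large but bounded degrees.

## 1 Introduction

Fix $d\ge 2$. A **periodic graph** is a connected, locally finite simple graph on which $\mathbf Z^d$ acts freely by automorphisms with finitely many vertex orbits. It is specified by the finite list of its vertex and edge orbits, and so can be the input of an algorithm. In bond percolation on such a graph $G$, the edges are independently **open** with probability $p$ and **closed** otherwise. We write $\theta_G(p)$ for the probability that a fixed root vertex lies in an infinite open cluster, and $p_c(G)=\inf\{p:\theta_G(p)>0\}$. See [7] for background.

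Meester and Steif [10] asked which percolation quantities can be recovered from observations in a large box. On $\mathbf Z^d$ they gave consistent estimators for $\theta(p)$ and, with an extra hypothesis when $p=p_c$, for the indicator $I_{\{\theta(p)>0\}}$. A consistent estimator of an indicator is eventually correct, but the observer is not told when. Here we ask whether an answer can be reached after finitely many steps, given a complete description of the lattice.

Several positive results point in this direction. Häggström [8] proved that $p_c(\mathbf Z^d)$ is a computable number, and Riordan and Walters [11] obtained rigorous confidence intervals for the thresholds of planar lattices. Equalities between thresholds can be proved by duality and star-triangle arguments (see [14]), and strict inequalities by the method of Aizenman and Grimmett [1]. We show that no algorithmic criterion covers all periodic graphs.

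Fix a Turing machine whose halting problem is undecidable, and let $h(w)\in\{1,2,\dots,\infty\}$ be its running time on the binary word $w$.

**Theorem 1.1:** *For every $d\ge2$ there are a periodic graph $H$ and an algorithm which produces from each word $w$ two periodic graphs $G_w^+$ and $G_w^-$, with degrees bounded independently of $w$ and with $O(|w|+1)$ vertex orbits, such that the following hold.*

*(i) If $h(w)=\infty$, then $\theta_{G_w^+}(p)=\theta_H(p)=\theta_{G_w^-}(p)$ for all $p\in[0,1]$.*

*(ii) If $h(w)<\infty$, then*
$$p_c(H)-2^{-h(w)}\le p_c(G_w^+)<p_c(H)<p_c(G_w^-)\le p_c(H)+2^{-h(w)}.$$

**Corollary 1.2:** *Let $p_*=p_c(H)$. For each of the following statements, there is no algorithm which decides it for every periodic graph $G$:*
$$p_c(G)=p_c(H),\qquad p_c(G)<p_c(H),\qquad \theta_G(p_*)>0.$$
*The same holds for site percolation, with $H$ replaced by its line graph.*

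Section 6 adds that a simulation with a stopping rule does no better, and that distinct thresholds can be closer than any computable bound. We know of no earlier undecidability theorem for independent percolation on periodic graphs. The results say nothing about planar graphs, and they do not exclude estimators which are only required to converge.

The closest earlier work concerns quantum lattice systems, where the spectral gap is undecidable [4], phase diagrams are uncomputable [2], and it is undecidable whether two tensor networks define the same state [13]. The idea of adding to a model a term which vanishes unless a tiling exists appears in [13]. In those settings the local interaction can be chosen freely. In bond percolation we may choose only the graph. No configuration is forbidden, and the connectivity laws of finite graphs are severely restricted: Gladkov and Zimin [6] showed that they cannot even approximate a single site of degree three.

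Our main tool, Theorem 2.3, shows that *differences* of connectivity laws are much more flexible. We use it to attach a small signed term to each tile of a standard tile set [9, 12]. A symmetry exchanging pairs of vertices, in the spirit of Cai, Fürer and Immerman [3], cancels these terms exactly unless they assemble into a halting computation. The surviving terms all have the same sign, and we compare them with a change in $p$ by the method of [1].

Until the end of Section 5 we allow parallel edges. We write $B(n)=[-n,n]^d\cap\mathbf Z^d$, and we do not indicate dependence on $d$ or on the machine.

## 2 Isolating a connection probability

A **network** on a finite set $T$ of **terminals** is a finite graph whose vertex set contains $T$. Components which miss $T$ play no role and will be discarded. Percolation on a network $A$ gives a random partition $\xi$ of $T$, in which two terminals share a block if they are connected. Write $\xi\le\pi$ if $\xi$ refines $\pi$, and let
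$$q_A(\pi)=P_p(\xi\le\pi).$$
This is a polynomial in $p$ which is positive on $[0,1)$ and equals $1$ at $p=0$. In this section, equations between such quantities are equations between polynomials.

By Möbius inversion, $\mu\mapsto(\mu\{\xi\le\pi\})_\pi$ is a linear bijection from signed measures on partitions to functions on partitions. In particular $q_A$ determines the law of $\xi$. If two networks on $T$ are **glued** along $T$, being otherwise disjoint, then their functions $q$ multiply. We put $y=1/(1-p)$.

**Lemma 2.1:** *Let $\rho$ be a partition of a finite set $U$ into $k\ge2$ blocks. There are networks $A_0$ and $B_0$ on $U$ such that $q_{A_0}(\pi)=q_{B_0}(\pi)$ whenever $\pi\not\le\rho$, and $q_{A_0}(\rho)\ne q_{B_0}(\rho)$.*

**Proof:** List the pairs of terminals separated by $\rho$ as $(u_i^0,u_i^1)$, $1\le i\le N$. For each block $S$ of $\rho$, fix an element of $S$ and a positive integer $n_S$ to be chosen below. For $\eta\in\{0,1\}^N$, form a star by joining a new vertex to $u_i^{\eta_i}$ with $2^i$ parallel edges for each $i$, and to the fixed element of $S$ with $n_S$ parallel edges for each $S$. All these stars have the same number $e$ of edges. Let $A_0$ be the gluing of the stars with $\sum\eta_i$ even, and $B_0$ the gluing of the others.

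For a star, $\xi\le\pi$ means that all open edges end in the same block of $\pi$. So if $e_S$ of its edges end in the block $S$, then
$$q(\pi)=y^{-e}\Big(1+\sum_{S\in\pi}(y^{e_S}-1)\Big).$$
If $\pi\not\le\rho$, then some $u_i^0$ and $u_i^1$ lie in one block of $\pi$. Flipping $\eta_i$ changes no $e_S$, and hence $q_{A_0}(\pi)=q_{B_0}(\pi)$.

For $\pi=\rho$, the expression in brackets is
$$L_\eta=1-k+\sum_{S\in\rho}y^{f_S(\eta)}z_S,\qquad\text{where } z_S=y^{n_S},\quad f_S(\eta)=\sum_{i:\,u_i^{\eta_i}\in S}2^i.$$
For the moment regard the $z_S$ as independent variables over $\mathbf Q(y)$. The $L_\eta$ have degree one and the same nonzero constant term. They are distinct, since the numbers $f_S(\eta)$ determine $\eta$. By unique factorization, the product of the even $L_\eta$ minus the product of the odd $L_\eta$ is a nonzero polynomial in $y$ and the $z_S$. It remains nonzero under the substitution $z_S=y^{n_S}$ if the $n_S$ are distinct positive powers of a large enough integer. $\square$

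The next lemma tells us how to forget terminals. It is a form of the relation between percolation and the Potts model [5].

**Lemma 2.2:** *Let $A$ be a network on $U$, let $T\subset U$, and let $\bar A$ be the same graph regarded as a network on $T$. If $\lambda$ is a partition of $T$ into $k$ blocks, then*
$$q_{\bar A}(\lambda)=\sum_{\pi:\ \pi|_T=\lambda}\kappa(\pi)\,q_A(\pi),\qquad \kappa(\pi)=\prod_{j=0}^{i(\pi)-1}(1-k-j),$$
*where $i(\pi)$ is the number of blocks of $\pi$ which miss $T$. In particular $\kappa(\pi)\neq0$ if $k\ge2$.*

**Proof:** Fix a partition $\xi$ of $U$ and an integer $Q\ge k$, and give the blocks of $\lambda$ distinct labels from $\{1,\dots,Q\}$. Count the extensions of this labelling to $U$ which are constant on the blocks of $\xi$, first directly and then according to their partition $\pi$ into level sets. This gives
$$I_{\{\xi|_T\le\lambda\}}\,Q^{i(\xi)}=\sum_{\pi:\ \pi|_T=\lambda}I_{\{\xi\le\pi\}}\prod_{j=0}^{i(\pi)-1}(Q-k-j).$$
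Both sides are polynomials in $Q$. Put $Q=1$ and take expectations. $\square$

**Theorem 2.3:** *Let $\pi_0$ be a partition of a finite set $T$ into two blocks. There are networks $A$ and $B$ on $T$ such that $q_A(\lambda)=q_B(\lambda)$ for every $\lambda\ne\pi_0$, and $q_A(\pi_0)\neq q_B(\pi_0)$.*

In other words, for every $p$ the two connectivity laws differ only by a transfer of mass between $\pi_0$ and the partition with one block.

**Proof:** Let $S_1,S_2$ be the blocks of $\pi_0$. Form $U$ by adding to $T$ a terminal $a_X$ for each $X\subseteq S_1$ and a terminal $b_Y$ for each $Y\subseteq S_2$. The subsets $Z$ of $T$ form a group under symmetric difference. Let it act on $U$ by fixing $T$ pointwise and setting
$$Za_X=a_{X\triangle(Z\cap S_1)},\qquad Zb_Y=b_{Y\triangle(Z\cap S_2)}.$$
It then acts on partitions of $U$ and on networks on $U$. Let $\rho$ have the blocks $S_1\cup\{a_\emptyset\}$ and $S_2\cup\{b_\emptyset\}$, all other blocks being singletons, and take $A_0,B_0$ from Lemma 2.1.

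Let $A_1$ be the gluing of the networks $ZA_0$ with $|Z|$ even and $ZB_0$ with $|Z|$ odd. Define $B_1$ with the parities reversed, and put $D=q_{A_1}-q_{B_1}$. We have three properties.

(a) $D(Z\pi)=(-1)^{|Z|}D(\pi)$, since an even $Z$ preserves $A_1$ and $B_1$ and an odd $Z$ exchanges them.

(b) $D(\pi)=0$ unless $\pi\le Z\rho$ for some $Z$.

(c) $D(\rho)\ne0$. Indeed $\rho\le Z\rho$ only for $Z=\emptyset$, so $q_{A_1}(\rho)/q_{B_1}(\rho)=q_{A_0}(\rho)/q_{B_0}(\rho)$.

Let $J$ be the graph on $U$ which joins each $a_X$ to the elements of $X$ and each $b_Y$ to the elements of $Y$, and let $e$ be its number of edges. Obtain $A$ and $B$ by gluing $J$ to $A_1$ and to $B_1$, and regarding the results as networks on $T$. By Lemma 2.2,
$$q_A(\lambda)-q_B(\lambda)=\sum_{\pi:\ \pi|_T=\lambda}\kappa(\pi)D(\pi)q_J(\pi).$$

We split this sum into orbits, on which $\kappa$ is constant. By (b) we need only consider the orbit of a partition $\pi\le\rho$. Let $C$ be the set of elements of $T$ which share a block of $\pi$ with $a_\emptyset$ or $b_\emptyset$. In $Z\pi$, the only new terminals which can fail to be singletons are $a_{Z\cap S_1}$ and $b_{Z\cap S_2}$. Hence exactly $|Z\cap C|$ edges of $J$ have both ends in one block, and $q_J(Z\pi)=y^{-e+|Z\cap C|}$. By (a), the contribution of the orbit is a positive multiple of
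$$\kappa(\pi)D(\pi)\,y^{-e}\sum_{Z\subseteq T}(-1)^{|Z|}y^{|Z\cap C|}=\kappa(\pi)D(\pi)\,y^{-e}\prod_{u\in T}\big(1-y^{I_{\{u\in C\}}}\big).$$
This vanishes unless $C=T$, that is, unless $\pi=\rho$. The orbit of $\rho$ occurs only when $\lambda=\pi_0$, and its contribution is nonzero by (c) and Lemma 2.2. $\square$

## 3 Encoding a computation

We think of the points of $\mathbf Z^d$ as cubical **cells** with $2d$ sides. The sides in directions $-e_1,e_1,-e_2,e_2$ are called west, east, south and north. A **tile** gives each of these four sides a colour from $\{0,1,\dots,m\}$. The colour $0$ is called **blank**, and the remaining sides of a cell are always blank. A **start tile** is a tile whose west and south sides are blank.

Suppose that each cell $v$ has a set $\mathcal W_v$ of allowed tiles. A **patch** is a finite nonempty set $R$ of cells, with tiles $\tau_v\in\mathcal W_v$ for $v\in R$, such that

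- across every nonblank side lies another cell of $R$, whose tile gives that side the same colour;
- $R$ is connected through nonblank sides.

The following is a version of the usual simulation of Turing machines by tiles [9, 12].

**Lemma 3.1:** *There is a finite set $\mathcal W$ of tiles, none entirely blank, with the following property. From $w$ one can compute sets $\mathcal W_v\subseteq\mathcal W$, depending only on $v_1$ modulo $\ell=|w|+2$, such that a patch exists if and only if $h(w)<\infty$. Every patch is a rectangle in the first two coordinate directions, with $h(w)+2$ rows and at least two columns. No side between two of its cells is blank, and its only start tile is at its south-west corner.*

**Proof:** Each tile has a column type (left, middle or right) and a row type (bottom, middle or top). Its west, east, south and north sides are blank exactly when it is of type left, right, bottom and top, respectively. Nonblank west and east colours record the row type, and nonblank south and north colours record the column type.

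In a patch, each cell then lies in a horizontal segment of types left, middle, ..., middle, right, all of one row type. Unless that type is top, a segment of the same length lies directly above. Unless it is bottom, one lies directly below. So a patch is a rectangle of the form stated, apart from its height, and we now add further information to the colours.

We may assume that the machine has a one-sided tape with a marked first square, on which the head starts. The head moves at each step and never leaves the tape, and there is one halting state. Each nonblank south or north colour records a tape letter, together with the state if the head is on that square.

In the bottom row, the left tile writes the marked square and the initial state on its north side. The west and east colours record whether the input is finished, and after the left tile it is not. A tile which finds the input unfinished either writes $0$ or $1$, or writes the empty letter and declares it finished. A tile which finds it finished writes the empty letter. The input must be finished by the end of the row.

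In a middle row, each nonblank west or east side carries either no message, or a state together with a direction of travel. A tile with the head in a nonhalting state on its south side writes the new letter on its north side and sends the new state in the prescribed direction; it carries no other message. A tile without the head on its south side copies its letter northwards and sends nothing. It may receive one incoming message, in which case it adds that state to its north side. There are no other tiles of this row type, so a middle row performs exactly one step of the machine.

In the top row, the west and east colours record whether the halting state has so far appeared on a south side, reading from the left. It must have appeared by the end of the row.

This defines $\mathcal W$. Now let $x_1\cdots x_{\ell-2}=w$, and let $x_0$ and $x_{\ell-1}$ be the empty letter. If $v_1\equiv j \pmod \ell$, allow a start tile at $v$ only when $j=0$, and allow a bottom tile which finds the input unfinished only when it writes $x_j$. Allow all other tiles everywhere. The bottom row of a patch then writes the input $w$, so a patch records a halting computation on $w$ and has $h(w)+2$ rows. Conversely, such a computation fills any wide enough rectangle of that height with south-west corner at the origin. $\square$

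## 4 Constructing the graphs

We may assume $m\ge2$. Each cell will carry a network on the same set $T$ of terminals, consisting of

- one **hub**;
- one pair of **switch** terminals;
- for each of the $2d$ sides and each $c\in\{1,\dots,m\}$, a pair of **ports**, called pair $c$ of that side.

The two members of each pair have signs $+1$ and $-1$. A **swap** exchanges the two members of one pair, and $\Gamma$ is the group generated by the swaps.

For a tile $\tau\in\mathcal W$, let $\Pi_\tau$ be the set of partitions of $T$ into two blocks of the following kind. The **signal block** consists of one switch terminal and, for each side with a colour $c\ne0$, one port from pair $c$ of that side. If $\tau$ is a start tile, the signal block also contains all ports on the west side. The remaining terminals, including the hub, form the **ground block**.

Each $\Pi_\tau$ is a single $\Gamma$-orbit. These orbits are disjoint, since the port pairs which are split between the blocks determine $\tau$. For $\pi\in\Pi_\tau$, let $\chi(\pi)$ be the product of the signs of the signal ports in the split port pairs, and let $\chi'(\pi)$ be the sign of the switch terminal in the signal block. Both functions sum to zero over $\Pi_\tau$.

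Fix $\pi_\tau\in\Pi_\tau$, and let $A_\tau,B_\tau$ be the networks which Theorem 2.3 gives for $\pi_\tau$. Then $r_\tau=q_{A_\tau}(\pi_\tau)/q_{B_\tau}(\pi_\tau)$ is a nonconstant rational function of $p$, equal to $1$ at $p=0$. Exchanging $A_\tau$ and $B_\tau$ if necessary, we find $p_0\le1/2$ such that $r_\tau>1$ on $(0,p_0]$ for all $\tau$.

A **setting** is a vector $\varepsilon\in\{-1,0,1\}^{\mathcal W}$. Given a setting, define $s_\tau$ on $\Pi_\tau$ to be $\varepsilon_\tau\chi$ if $\varepsilon_\tau\ne0$, and $\chi'$ if $\varepsilon_\tau=0$. Let $K$ be a large integer, which will be fixed in Section 5 independently of $w$. The network $N_\varepsilon$ is the gluing of

- a bundle of $K$ parallel edges between each two terminals;
- for each $\tau\in\mathcal W$ and $\gamma\in\Gamma$, the network $\gamma A_\tau$ if $s_\tau(\gamma\pi_\tau)=1$, and $\gamma B_\tau$ otherwise.

**Lemma 4.1:** *For $p\in[0,1)$, the law of the partition induced by $N_\varepsilon$ is*
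$$\nu+\sum_{\tau\in\mathcal W}c_\tau\sum_{\pi\in\Pi_\tau}s_\tau(\pi)\,\delta_\pi,$$
*where the signed measure $\nu$ is $\Gamma$-invariant, and neither $\nu$ nor the numbers $c_\tau=c_\tau(p)$ depend on $\varepsilon$. The $c_\tau$ are continuous, and $0<c_\tau\le C_1p$ on $(0,p_0]$ for a constant $C_1$ independent of $K$.*

**Proof:** Let $q^*$ be the function $q$ of the network obtained by always choosing $\gamma B_\tau$. It is $\Gamma$-invariant. Replacing $\gamma B_\tau$ by $\gamma A_\tau$ multiplies $q$ by $r_\tau$ at $\gamma\pi_\tau$ and changes it nowhere else. Hence $q_{N_\varepsilon}=q^*$ off the sets $\Pi_\tau$. For $\pi\in\Pi_\tau$ we have, with $j=|\Gamma|/|\Pi_\tau|$,
$$q_{N_\varepsilon}(\pi)=q^*(\pi_\tau)\frac{r_\tau^{\,j}+1}{2}+c_\tau s_\tau(\pi),\qquad c_\tau=q^*(\pi_\tau)\frac{r_\tau^{\,j}-1}{2}.$$
The partitions in $\Pi_\tau$ have two blocks and $s_\tau$ sums to zero. So the measure $\sum_\pi s_\tau(\pi)\delta_\pi$ corresponds to the function which equals $s_\tau$ on $\Pi_\tau$ and zero elsewhere. What remains of $q_{N_\varepsilon}$ is $\Gamma$-invariant and independent of $\varepsilon$, and this defines $\nu$. The bounds on $c_\tau$ follow from $0<q^*\le1$. $\square$

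We now place a network in each cell of $\mathbf Z^d$. On the common side of two neighbouring cells, we identify the ports with the same pair number and sign. The root is the hub at the origin.

In $H$, every cell has the setting $0$. For $\sigma=\pm1$, the graph $G_w^\sigma$ has at $v$ the setting
$$\varepsilon_\tau=\begin{cases}0&\text{if }\tau\notin\mathcal W_v,\\ -\sigma&\text{if }\tau\in\mathcal W_v\text{ is a start tile},\\ 1&\text{otherwise.}\end{cases}$$
These graphs are connected and periodic under $\ell\mathbf Z\times\mathbf Z^{d-1}$. They are assembled from a finite list of networks which does not depend on $w$. This gives the algorithm, and the bounds on degrees and orbits, in Theorem 1.1.

Fix $w$ and $\sigma$. For $t\in[0,1]$, let each cell independently use its network in $G_w^\sigma$ with probability $t$, and its network in $H$ otherwise, and then perform percolation. Call the resulting measure $P_{p,t}$. The partitions $\xi_v$ induced by the individual cells are independent. By Lemma 4.1, the law of $\xi_v$ is
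$$\nu+t\sum_{\tau\in\mathcal W_v}\varepsilon_\tau c_\tau\mu_\tau+\mu'_v,\qquad \mu_\tau=\sum_{\pi\in\Pi_\tau}\chi(\pi)\delta_\pi,\tag{1}$$
where $\mu'_v$ changes sign under the swap of the switch pair.

A **boundary port** of a set of cells is a port shared with a cell outside the set. Let $E_n$ be the event that the cells of $B(n)$ connect the root to a boundary port of $B(n)$, and put $\theta_n(p,t)=P_{p,t}(E_n)$. As $n\to\infty$,
$$\theta_n(p,0)\to\theta_H(p),\qquad\theta_n(p,1)\to\theta_{G_w^\sigma}(p).$$

Let $(R,\tau)$ be a patch in $B(n)$. Its cells affect $E_n$ only through the partition which they induce on the hubs and boundary ports of $R$. We say that $R$ is **joined** if this partition has one block. We say that $R$ is **split** if it has two blocks, one of which consists exactly of the west ports of the start cell. We call $R$ **decisive** if the partitions outside $R$ are such that $E_n$ holds when $R$ is joined and fails when $R$ is split. Finally, let $b(R)\le2|R|$ be the number of sides between two cells of $R$, and put
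$$a(R,\tau)=2^{|R|+b(R)}\prod_{v\in R}c_{\tau_v}.$$

**Theorem 4.2:** *For all $p\in[0,1)$, $t\in[0,1]$ and $n$,*
$$\sigma\,\frac{\partial\theta_n}{\partial t}=\sum_{(R,\tau)}|R|\,t^{|R|-1}\,a(R,\tau)\,P_{p,t}(R\text{ is decisive}),\tag{2}$$
*where the sum is over all patches contained in $B(n)$.*

**Proof:** Integrate $I_{E_n}$ against the product of the measures (1) over $v\in B(n)$, and expand the product. The event $E_n$ is unchanged by swapping the switch pair in one cell. So every term containing some $\mu_v'$ vanishes.

The event is also unchanged by swapping a port pair simultaneously in the one or two cells of $B(n)$ which contain it. Under the swap of pair $c$ on a given side, $\nu$ is invariant, while $\mu_\tau$ changes sign if $\tau$ has colour $c$ on that side and is invariant otherwise. Hence a term vanishes unless every nonblank side of every tile in it is matched by a neighbouring tile. The remaining terms are indexed by the families of disjoint patches in $B(n)$, with $\nu$ in all other cells.

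Each patch $(R,\tau)$ in a family carries a factor $t^{|R|}$. Differentiate, and collect the terms in which the derivative falls on a given patch. This leaves a sum over all families of disjoint patches in $B(n)\setminus R$. By the same cancellations, that sum is what one obtains by giving the cells outside $R$ their full laws (1). Also $\prod_{v\in R}\varepsilon_{\tau_v}=-\sigma$, because there is exactly one start tile. So it suffices to show that, for fixed partitions outside $R$,
$$\int I_{E_n}\prod_{v\in R}d\mu_{\tau_v}=-2^{|R|+b(R)}\,I_{\{R\text{ is decisive}\}}.\tag{3}$$

The choices of switch terminals give the factor $2^{|R|}$. On each side between two cells of $R$, each of the two cells chooses a signal port from the same pair. They agree in two ways, each with sign $+1$, and disagree in two ways, each with sign $-1$.

The ground blocks are always connected to each other, since $m\ge2$. If the choices agree on every side, the signal blocks form one further class, and $R$ is split. If they disagree on some side, the two signal blocks there are connected to the ground. Every other signal block is linked through agreeing sides to a cell with a disagreeing side, so $R$ is then joined.

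The choices which agree everywhere have total signed weight $2^{b(R)}$. All choices together have weight $0$, so the others have weight $-2^{b(R)}$. This proves (3). $\square$

If $h(w)=\infty$ there are no patches, so $\theta_n(p,1)=\theta_n(p,0)$ for all $n$. This gives part (i) of Theorem 1.1 for the graphs just constructed, the case $p=1$ being trivial.

## 5 Comparing the critical probabilities

In this section $h=h(w)<\infty$. The constants $C_i$ and $\alpha$ do not depend on $K$, $w$ or $n$.

Each network $N_\varepsilon$ has at most $C_2K$ edges, so all degrees are at most $2C_2K$. On the other hand, if $p=C_3/K$, the bundles in a cell connect all its terminals with probability at least $1-|T|e^{-C_3}$. We choose $C_3$ so that this exceeds the critical probability of site percolation on $\mathbf Z^2$. Then both $p_c(H)$ and $p_c(G_w^\sigma)$ lie in $[1/(2C_2K),\,C_3/K]$. From now on $p$ belongs to the larger interval
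$$\Lambda=\Big[\frac1{4C_2K},\ \frac{C_3+1}{K}\Big],$$
and $K$ is so large that $\Lambda\subset(0,p_0]$. All terms on the right of (2) are then nonnegative.

For each partition $\pi$ of $T$, fix a forest on $T$ whose components are the blocks of $\pi$. Say that a cell **shows** $\pi$ if exactly one edge is open in each bundle corresponding to an edge of the forest, and all its other edges are closed. In every setting, this has probability at least
$$\min(1,Kp)^{|T|}(1-p)^{C_2K}\ge\alpha$$
for a constant $\alpha\in(0,1)$.

Call $v$ **pivotal** if $E_n$ holds when $\xi_v$ is replaced by the partition with one block, and fails when $\xi_v$ is replaced by the partition into singletons. Put
$$\Psi=\sum_{v\in B(n)}P_{p,t}(v\text{ is pivotal}).$$

**Lemma 5.1:** *For $p\in\Lambda$ and $t\in[0,1]$ we have $\alpha\Psi\le\partial\theta_n/\partial p\le C_2K\Psi$.*

**Proof:** By Russo's formula, applied for each choice of the networks, the derivative is the expected number of pivotal edges. An edge can be pivotal only if its cell is, which gives the upper bound.

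Suppose that $v$ is pivotal. Start from singletons and join the terminals of $v$ to its hub one at a time. There are then a partition $\pi$ and a terminal $u$ such that $E_n$ fails for $\xi_v=\pi$ and holds once $u$ is joined to the hub. If $v$ shows $\pi$, the edges of the bundle between $u$ and the hub are pivotal. This has conditional probability at least $\alpha$. $\square$

**Lemma 5.2:** *If $K$ is large enough, independently of $w$, then for $p\in\Lambda$ and $t\in[0,1]$,*
$$0\le\sigma\frac{\partial\theta_n}{\partial t}\le\frac{4^{-h}}{K}\,\frac{\partial\theta_n}{\partial p}.$$

**Proof:** Suppose that $R$ is decisive. Then $E_n$ fails if every cell of $R$ has only singletons, and holds if every cell of $R$ has one block. Changing the cells one at a time, we find a choice of partitions in $R$ for which some $v\in R$ is pivotal. Therefore
$$P_{p,t}(R\text{ is decisive})\le\alpha^{-|R|}\sum_{v\in R}P_{p,t}(v\text{ is pivotal}).$$
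We have $a(R,\tau)\le(8C_1p)^{|R|}$ and $|R|\ge2h+4$. A given cell belongs to at most $r^2|\mathcal W|^r$ patches with $r$ cells. So (2) gives, for a constant $C_4$,
$$\sigma\frac{\partial\theta_n}{\partial t}\le\Psi\sum_{r\ge2h+4}r^3\Big(\frac{8C_1p\,|\mathcal W|}{\alpha}\Big)^r\le\Psi\sum_{r\ge2h+4}\Big(\frac{C_4}{K}\Big)^r.$$
For $K\ge2C_4$ the last sum is at most $2(C_4/K)^4\,4^{-h}$, which is at most $\alpha4^{-h}/K$ when $K$ is large. Now apply Lemma 5.1. $\square$

We fix such a $K$, which completes the definition of the graphs. The reverse inequality comes from a local modification.

**Lemma 5.3:** *There are $\delta>0$ and $L$, depending on $w$, such that for $n\ge L$, $p\in\Lambda$ and $t\in[1/2,1]$,*
$$\sigma\frac{\partial\theta_n}{\partial t}\ge\delta\,\frac{\partial\theta_n}{\partial p}.$$

**Proof:** Fix one patch. Its translates by $\ell\mathbf Z\times\mathbf Z^{d-1}$ are again patches. Choose $L$ so that every rectangular box with all side lengths at least $L$ contains two disjoint such translates which avoid its outermost layer of cells.

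For $v\in B(n)$, let $V=(v+B(L))\cap B(n)$. Choose such a translate $R=R(v)$ in $V$ which does not contain the origin. Since $d\ge2$, the set $V\setminus R$ is connected. We claim that
$$P_{p,t}(R\text{ is decisive})\ge\alpha^{|V|}\,P_{p,t}(v\text{ is pivotal}).\tag{4}$$
Fix the partitions outside $V$, and suppose that some choice of the partitions in $V$ makes $v$ pivotal. It suffices to find partitions in $V\setminus R$ which make $R$ decisive.

Take a choice which makes $v$ pivotal, and let $\xi_v$ have one block. There is then a sequence of distinct terminals from the root to a boundary port of $B(n)$, in which consecutive terms share a block of some cell of $B(n)$. At least one step is made in $v$. Let $x$ and $x'$ be the first and last terms which belong to cells of $V$. Then $x\ne x'$, the terminal $x'$ is a boundary port of $V$, and $x$ is either the root or a boundary port of $V$.

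Let $\mathcal K$ consist of the root and the terminals connected to it by the cells of $B(n)\setminus V$ alone. Then $x\in\mathcal K$. Since $v$ is pivotal, $\mathcal K$ contains no boundary port of $B(n)$. The terminal $x'$ is such a port or is connected to one outside $V$, so $x'\notin\mathcal K$.

We now build two routes. Take a self-avoiding path of cells in $V\setminus R$ from the cell containing $x$ to the southern neighbour of the start cell, and continue it into the start cell. The first route consists of $x$, followed by the positive port of pair $1$ on each side crossed. The second route is defined in the same way, but starts from $x'$, arrives through the western neighbour, and uses negative ports. The two routes have no terminal in common, even if they pass through the same cells. In the cells of $V\setminus R$, let each two consecutive terminals of a route form a block, and let all other blocks be singletons.

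If $R$ is joined, then $x$ is connected to $x'$ and $E_n$ holds. If $R$ is split, the root is connected only to $\mathcal K$, the first route, and the class of $R$ containing its hubs. None of these contains a boundary port of $B(n)$. So $R$ is decisive, and (4) follows.

A given translate equals $R(v)$ for at most $(2L+1)^d$ cells $v$, and $|V|\le(2L+1)^d$. The coefficient $|R|t^{|R|-1}a(R,\tau)$ is the same for all the translates, and is bounded away from zero on $\Lambda\times[1/2,1]$. Summing (4) over $v$, we see from (2) that $\sigma\,\partial\theta_n/\partial t$ is at least a fixed positive multiple of $\Psi$. Lemma 5.1 completes the proof. $\square$

**Proof of Theorem 1.1:** We first prove (ii) for the graphs with parallel edges. Decrease $\delta$ so that $[p_c(H)-\delta,\,p_c(H)+\delta]\subset\Lambda$.

CASE 1, $\sigma=1$. For $p$ close to $p_c(H)$, Lemma 5.3 shows that $\theta_n$ is nondecreasing along the segment from $(p,1/2)$ to $(p-\delta/2,1)$. It is also nondecreasing in $t$, so
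$$\theta_n(p-\delta/2,1)\ge\theta_n(p,1/2)\ge\theta_n(p,0).$$
Letting $n\to\infty$ and then $p\downarrow p_c(H)$ gives $p_c(G_w^+)\le p_c(H)-\delta/2$.

CASE 2, $\sigma=-1$. In the same way, $\theta_n(p+\delta/2,1)\le\theta_n(p,0)$. Letting $n\to\infty$ and then $p\uparrow p_c(H)$ gives $p_c(G_w^-)\ge p_c(H)+\delta/2$.

In both cases put $\Delta=4^{-h}/K$. Whenever $[p,p+\Delta]\subset\Lambda$, Lemma 5.2 gives
$$\theta_n(p,1)\le\theta_n(p+\Delta,0),\qquad\theta_n(p,0)\le\theta_n(p+\Delta,1).$$
This applies to $p$ slightly above either critical probability, so $|p_c(G_w^\sigma)-p_c(H)|\le\Delta\le4^{-h}$.

Finally, subdivide every edge of every graph once. The graphs become simple. Each percolation function $\theta(p)$ becomes $\theta(p^2)$, so part (i), proved in Section 4, is preserved. Each critical probability is replaced by its square root. The strict inequalities therefore persist, and the differences are at most $2^{-h}$. $\square$

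## 6 Consequences for estimation and simulation

**Proof of Corollary 1.2:** The machine halts on $w$ if and only if $p_c(G_w^+)\ne p_c(H)$, and also if and only if $p_c(G_w^+)<p_c(H)$. This deals with the first two statements.

For the third we do not need to know the value of $\theta_H(p_*)$. If $\theta_H(p_*)=0$, then the machine halts on $w$ if and only if $\theta_{G_w^+}(p_*)>0$. If $\theta_H(p_*)>0$, then it halts if and only if $\theta_{G_w^-}(p_*)=0$. In either case an algorithm for the third statement would solve the halting problem.

Bond percolation on a periodic graph has an infinite cluster exactly when the corresponding site percolation on its line graph does. The line graph is again periodic, so the statements for site percolation follow. $\square$

By a **simulation procedure** we mean an algorithm which may toss fair coins. It can therefore generate percolation samples of any size and at any rational parameters, and choose adaptively when to stop.

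**Corollary 6.1:** *For none of the statements in Corollary 1.2 is there a simulation procedure which, for every periodic graph $G$, stops with the correct answer with probability at least $2/3$.*

**Proof:** Given $G$, run such a procedure for $j$ steps on all possible coin sequences, for $j=1,2,\dots$, until one of the two answers has accumulated probability greater than $1/2$. This must happen, and that answer is correct. We would then have a deterministic algorithm. $\square$

Numerical agreement of two thresholds, to any precision computable from the size of the graphs, does not imply that they are equal.

**Corollary 6.2:** *For every computable function $f:\mathbf N\to\mathbf N$ there is a word $w$ such that*
$$0<p_c(H)-p_c(G_w^+)<2^{-f(|w|)}.$$

**Proof:** There is a word $w$ with $f(|w|)<h(w)<\infty$, since otherwise running the machine for $f(|w|)$ steps would decide whether it halts. Apply Theorem 1.1 (ii). $\square$

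Two questions remain open. Our graphs are nonplanar, and we do not know whether equality of thresholds is decidable for planar periodic graphs. We also have no formula for $p_*$, and do not know whether it can be replaced by $1/2$ in Corollary 1.2.
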